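\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Classification of the Anisotropies for Which TV Regularization on $\R^n$ Preserves Piecewise Constancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell^1$-anisotropic Rudin-Osher-Fatemi model is known to preserve piecewise constancy on rectilinear grids. We determine all convex anisotropies, even or not, for which the model on $\R^n$ leaves some dense class of compactly supported piecewise constant functions invariant for every regularization parameter. Density refers to $L^2$-approximation with uniformly bounded supports, and the pieces may have any shape. Such a class exists if and only if the Wulff shape can be built from points by Cartesian products and joins. Simplices, triangular prisms and square pyramids are examples. The class can be a vector space only if the Wulff shape is a parallelotope, and the only norm that admits such a class is $\ell^1$, up to a linear change of variables.
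\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this article is the anisotropic version \cite{EO} of the Rudin-Osher-Fatemi (ROF) model \cite{ROF}. Given $f\in L^2(\R^n)$, $n\ge2$, and $\alpha>0$, one minimizes
\begin{equation}\label{eq:rof}
	\frac12\|u-f\|_{L^2}^2+\alpha J(u),\qquad J(u)=\int_{\R^n}\phi(-Du).
\end{equation}
The anisotropy $\phi$ is the support function of the \emph{Wulff shape} $W$, a convex body with the origin in its interior. We do not assume $W=-W$. Non-symmetric shapes occur even in the study of symmetric crystals: the curvature of a crystal facet is governed by a total variation whose Wulff shape is a facet of the original one \cite{BNP2,GP}.

If $W$ is a cube, that is, $\phi=\|\cdot\|_{\ell^1}$, then data which are piecewise constant on a rectilinear grid have minimizers which are piecewise constant on that grid. \L{}asica, Moll and Mucha \cite{LMM} proved this in the plane, together with its analogue for the gradient flow of $J$. Kirisits, Setterqvist and Scherzer \cite{KSS} proved it on rectilinear domains of any dimension, by showing that averaging over the cells maps $\partial J(0)$ into itself. For a dense set of data the continuous problem is therefore exactly a problem on a finite graph; see \cite{KS} for consequences.

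It is natural to ask which other anisotropies have an exact piecewise constant model. On rectilinear grids the norms $\ell^q$, $q>1$, are ruled out by the approximation results of \cite{CKP}. It is also known that crystal facets can bend \cite{BNP1,BNP2}, and the convex sets on which bending does not occur have been characterized for arbitrary norms \cite{CCMN}. These results concern particular grids or particular data. They leave open whether some other family of cells, adapted to $W$ and possibly curved, would work.

Our main result, Theorem \ref{thm:main}, answers this question on $\R^n$. Call a polytope a \emph{treeplex} if it can be built from points by Cartesian products and joins. We prove that
\begin{quote}
\emph{there is a dense class of compactly supported piecewise constant functions which is invariant under minimization of \eqref{eq:rof} for all $\alpha>0$, if and only if $W$ is a treeplex.}
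\end{quote}
Density refers to $L^2$-approximation with uniformly bounded supports. The negative part holds for a very weak notion of piecewise constancy, namely that $Du$ has no absolutely continuous part. The positive part holds in the strong form that the minimizer is constant on the cells of the same finite hyperplane arrangement as the datum. The same classification is obtained for the gradient flow. Bounded domains are not treated.

The planar treeplexes are the parallelograms and the triangles. In $\R^3$ they are the parallelepipeds, the tetrahedra, the triangular prisms and the pyramids over parallelograms. We are not aware of an earlier result of this type for a Wulff shape other than a parallelotope. The invariant classes we find are convex cones in which the sign of the jumps is restricted. By Theorem \ref{thm:linear} they cannot be replaced by vector spaces, unless $W$ is a parallelotope. The same theorem shows that $\ell^1$ is essentially the only norm with an exact piecewise constant model, and it yields a converse of the averaging theorem of \cite{KSS}.

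The proof has three parts. For a treeplex, we express piecewise constancy through the signs of certain directional derivatives and propagate these signs along the tree by a maximum principle. As in \cite{LR}, the estimates are carried out on a differentiated, regularized Euler-Lagrange equation. For the converse, we compare a piecewise constant solution with its dilates. This forces any normals of $W$ at finitely many smooth points to lie in a common normal cone, provided they lie in an open hemisphere. Finally, we show that a convex body with this property is a treeplex, using a theorem of Gurvich on Boolean formulas \cite{Gur,KLNSW}. Related intersection properties of convex bodies are studied in \cite{Gru,MSS}.

Section \ref{sec:prelim} collects definitions and standard facts. The invariant cones are the topic of Section \ref{sec:cones}. Section \ref{sec:hemi} contains the converse and ends with the classification, and Section \ref{sec:conclusion} summarizes the argument.

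\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Wulff shapes and treeplexes}\label{sec:wulff}

Throughout, $n\ge 2$, the set $W\subset\R^n$ is compact and convex with $0\in\operatorname{int}W$, and $\phi(p)=\max_{z\in W}z\cdot p$. The \emph{normal cone} at $z\in W$ is $N(z)=\{p: z\cdot p=\phi(p)\}$. A unit vector $\nu$ is a \emph{regular normal} if $N(z)=[0,\infty)\nu$ for some $z\in W$. We write $\mathcal N$ for the set of regular normals. For a polytope these are the outer normals of the facets.

Since smooth points are dense in $\partial W$, the body $W$ is the intersection of the half-spaces $\{\nu\cdot x\le\phi(\nu)\}$, $\nu\in\mathcal N$. As $W$ is bounded, $\mathcal N$ positively spans $\R^n$, and then so does a finite subset of $\mathcal N$.

\begin{lemma}\label{lem:regular}
Let $\nu\in\mathcal N$, $t>0$, and let $\mu$ be a finite positive measure on the unit sphere with $\int\omega\,d\mu=t\nu$ and $\int\phi\,d\mu=\phi(t\nu)$. Then $\mu$ is concentrated at $\nu$. In particular, if $\nu$ is a combination with positive coefficients of unit vectors from one normal cone, then all of them equal $\nu$.
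\end{lemma}
\begin{proof}
Choose $z$ with $N(z)=[0,\infty)\nu$. The function $\phi(\omega)-z\cdot\omega$ is nonnegative, has $\mu$-integral zero, and vanishes on the sphere only at $\nu$. The last claim follows because $\phi$ is linear on normal cones.
\end{proof}

The \emph{join} of two polytopes $P$ and $P'$ is
$$\{(tx,(1-t)x',t):x\in P,\ x'\in P',\ 0\le t\le1\}.$$
The \emph{treeplexes} form the smallest class of polytopes which contains the points and is closed under affine isomorphisms, Cartesian products and joins. The name is borrowed from game theory \cite{HGPS}.

The following coordinates will be convenient. A \emph{read-once formula} is a rooted binary tree with leaves $1,\dots,m$ whose inner nodes are labelled $\wedge$ or $\vee$. For a node $a$ let $L_a$ be the set of leaves of the subtree rooted at $a$. Define $V_a\subset\{0,1\}^m$ by $V_i=\{e_i\}$ for a leaf $i$, and by
$$V_a=\begin{cases}V_b+V_{b'},& a\text{ is labelled }\wedge,\\ V_b\cup V_{b'},& a\text{ is labelled }\vee,\end{cases}$$
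for a node with children $b,b'$. At the root we write $V$. Thus an element of $V$ records the leaves reached from the root by following both children at each $\wedge$-node and one child at each $\vee$-node.

\begin{lemma}\label{lem:coordinates}
For every read-once formula, $\conv V$ is a treeplex. Conversely, if $W$ is a treeplex, there are a read-once formula and an injective affine map $s:\R^n\to\R^m$ such that $s(W)=\conv V$ and the sets $W\cap\{s_i=0\}$ are the facets of $W$, each occurring once.
\end{lemma}
\begin{proof}
By induction, some linear function of the coordinates in $L_a$ equals $1$ on $V_a$. Hence the polytopes $\conv V_b$ and $\conv V_{b'}$ of two siblings use disjoint sets of coordinates, and their affine hulls miss the origin. So $\conv V_a$ is their product at a $\wedge$-node and their join at a $\vee$-node. Therefore the polytopes $\conv V$ are exactly the treeplexes, up to affine isomorphism.

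Products with a point can be omitted from any construction. The facets of a product or a join then arise by replacing one of the two factors by one of its facets, where the only facet of a point is the empty set. The statement on facets follows by induction.
\end{proof}

\begin{example}
The formula $(1\vee2)\wedge(3\vee4)$ gives a square, $(1\vee2)\vee3$ gives a triangle, and $((1\vee2)\wedge(3\vee4))\vee5$ gives a square pyramid. A triangle is the Wulff shape of $\phi(p)=\max\{p_1,p_2,-p_1-p_2\}$.
\end{example}

\subsection{Piecewise constant functions}\label{sec:pc}

Let $L^2_c$ be the space of compactly supported functions in $L^2(\R^n)$. We say that $f_k\to f$ \emph{in $L^2_c$} if $f_k\to f$ in $L^2$ and the supports lie in a common bounded set. A set $\mathcal C\subset L_c^2$ is \emph{dense} if every $f\in L^2_c$ is such a limit of elements of $\mathcal C$.

We call $u\in L^2_c$ a \emph{step function} if $Du$ is a finite measure which is singular with respect to Lebesgue measure. This includes every $u\in L^2_c\cap BV$ that takes only countably many values, whatever its level sets look like \cite[Prop.~3.73]{AFP}.

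Now let $W$ be a polytope. A \emph{grid} is a finite family $G$ of open half-spaces $\{\nu\cdot x<\gamma\}$ with $\nu\in\mathcal N$ and $\gamma\in\R$. Its \emph{cells} are the components of the complement of the bounding hyperplanes. We order the cells by setting $Q\preceq Q'$ if every half-space of $G$ that contains $Q$ also contains $Q'$, and define
$$PC_G=\big\{u\in L^2: u\text{ has a constant value }u_Q\text{ on each cell }Q,\ u_Q\le u_{Q'}\text{ if }Q\preceq Q'\big\}.$$
Such functions vanish on unbounded cells. Hence $PC_G$ is a closed, finite-dimensional convex cone of step functions. It grows when $G$ is enlarged, so $PC=\bigcup_GPC_G$ is a convex cone too.

\begin{remark}\label{rem:dense}
The cone $PC$ contains $\one_{x+rW}$ and $-\one_{x-rW}$ for all $x\in\R^n$ and $r>0$. It is therefore dense: convolve the positive part of $f\in L^2_c$ with the normalized indicator of $rW$, the negative part with that of $-rW$, and pass to Riemann sums. If $W$ is a parallelotope, we may add to $G$ the opposite of each of its half-spaces, which makes the order trivial. In this case $PC$ is a vector space. For the cube it consists of the compactly supported $PCR$ functions of \cite{LMM,KSS}.
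\end{remark}

\subsection{The anisotropic ROF model}\label{sec:rof}

For $u\in L^2(\R^n)$ let
$$J(u)=\sup\Big\{\int u\divergence H\,dx: H\in C_c^\infty(\R^n,\R^n),\ H(x)\in W\text{ for all }x\Big\}.$$
This functional is convex, lower semicontinuous and positively one-homogeneous, and it does not increase under mollification. It is finite exactly when $Du$ is a finite measure. Writing $Du=-\nu_u|Du|$ we then have $J(u)=\int\phi(\nu_u)\,d|Du|$.

We denote the minimizer of \eqref{eq:rof} by $R_\alpha f$. It is characterized by $f-R_\alpha f\in\alpha\,\partial J(R_\alpha f)$. The \emph{TV flow} is the semigroup $S_tf=\lim_{k}(R_{t/k})^kf$, and it satisfies $-\frac{d}{dt}S_tf\in\partial J(S_tf)$ for almost every $t>0$. The symbol $T_\beta$ stands for either $R_\beta$ or $S_\beta$. These maps are nonexpansive in $L^2$, and $T_\beta f$ is continuous in $\beta$ and tends to $f$ as $\beta\to0$. For these facts see \cite{Bre}.

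The following properties are standard as well; (c) is complete accretivity in the sense of \cite{BC}. We include the proofs because $\phi$ need not be even.

\begin{lemma}\label{lem:basic}
Let $f,g\in L^2$ and $\beta>0$.
\begin{enumerate}
\item[(a)] $\frac12\|T_\beta f-g\|_{L^2}^2+\beta J(T_\beta f)\le\frac12\|f-g\|_{L^2}^2+\beta J(g)$.
\item[(b)] If $f$ vanishes outside a closed convex set, then so does $T_\beta f$.
\item[(c)] $\int(T_\beta f-T_\beta g-c)_+\,dx\le\int(f-g-c)_+\,dx$ for every $c>0$.
\item[(d)] $T_\beta$ commutes with translations and with $f\mapsto\lambda f(\lambda\,\cdot)$, $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each statement passes from $R_\beta$ to $S_\beta$ by iteration and lower semicontinuity. For (a) one uses here that $J$ does not increase along the iterates. So let $u=R_\beta f$. Then (a) is the strong convexity of \eqref{eq:rof}. Statement (d) holds because the rescaling multiplies both terms of \eqref{eq:rof} by $\lambda^{2-n}$.

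For (b) it suffices to consider a half-space $P$. Let $\nu$ be its outer normal and choose $z\in W$ with $\nu\in N(z)$. If $E$ has finite volume and perimeter, its outer normal $\nu_E$ has integral zero, so that
$$J(\one_E)=\int_{\partial^*E}\big(\phi(\nu_E)-z\cdot\nu_E\big)\,d\mathcal H^{n-1}.$$
The integrand is nonnegative and vanishes where $\nu_E=\nu$. Hence $J(\one_{E\cap P})\le J(\one_E)$. Replacing $W$ by $-W$ gives $J(-\one_{E\cap P})\le J(-\one_E)$. The coarea formula yields $J(u\one_P)\le J(u)$, and so $u=u\one_P$ by uniqueness of the minimizer.

For (c) let $v=R_\beta g$ and $w=\theta(u-v)$, where $\theta\in C^1(\R)$, $\theta(0)=0$ and $0\le\theta'\le1$. Then $J(u-w)+J(v+w)\le J(u)+J(v)$. For smooth functions this follows pointwise from the convexity of $\phi$, and in general by mollification. The optimality conditions for $u$ and $v$ now give $\int(u-v)w\le\int(f-g)w$. Let positive multiples of such functions $\theta$ increase to $\one_{(c,\infty)}$, and subtract $c\,|\{u-v>c\}|$ from both sides.
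\end{proof}

\section{The invariant cones $PC_G$}\label{sec:cones}

In this section $W$ is a treeplex, with a formula and coordinates $s$ as in Lemma \ref{lem:coordinates}. The map $s$ identifies the vertices of $W$ with the elements of $V$.

For $y\in\R^m$ and a node $a$, let $y^a$ agree with $y$ on $L_a$ and vanish elsewhere. By the description of $V$ in Section \ref{sec:wulff}, every $y\in V$ has $y^a\in V_a\cup\{0\}$, some $y\in V$ has $y^a\neq0$, and
\begin{equation}\label{eq:swap}
	y\in V,\quad y^a\ne0,\quad w\in V_a\qquad\Longrightarrow\qquad y-y^a+w\in V.
\end{equation}
Differences of elements of $V_a$ are thus differences of elements of $V$. So for $v,w\in V_a$ there is a unique vector $d_{vw}\in\R^n$ with
$$s(x+d_{vw})=s(x)+w-v\qquad\text{for all }x\in\R^n.$$
We call a pair $(b,d)$ an \emph{exchange} if $b$ is either child of a $\vee$-node, $b'$ is the other child, and $d=d_{vw}$ with $v\in V_b$ and $w\in V_{b'}$. For every node $a$ and all $v,w\in V_a$,
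\begin{equation}\label{eq:sum}
	d_{vw}=\sum_kd_k\quad\text{for finitely many exchanges }(b_k,d_k)\text{ with }b_k\text{ strictly below }a.
\end{equation}
This follows by induction. At a leaf the sum is empty. At a $\wedge$-node, $w-v$ splits into the contributions of the two children. At a $\vee$-node, either $v$ and $w$ belong to the same child, or $d_{vw}$ itself belongs to an exchange.

Fix a grid $G$. Its half-spaces can be written as $\{s_i>\gamma\}$ with $\gamma$ in finite sets $G_i\subset\R$. For a node $a$ and $r\ge0$ put
$$\Omega_a^r=\{x\in\R^n:\dist(s_i(x),G_i)>r\text{ for all }i\in L_a\},$$
where the distance to the empty set is infinite. Note that $\Omega_a^r\subset\Omega_b^r$ if $b$ lies below $a$. We say that $u\in L^2$ is \emph{$r$-monotone} if, for every exchange $(b,d)$, the distribution $\partial_du=d\cdot Du$ is nonnegative in $\Omega_b^r$.

\begin{theorem}\label{thm:invariance}
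Let $W$ be a treeplex and $G$ a grid. Then $R_\alpha(PC_G)\subset PC_G$ and $S_t(PC_G)\subset PC_G$ for all $\alpha,t>0$.
\end{theorem}
\begin{proof}
We combine the two lemmas below. Let $f\in PC_G$ and $r>0$. By Lemma \ref{lem:monotone}, $f$ is $0$-monotone, so its mollifications $f_k$ are $r$-monotone for large $k$. By Lemma \ref{lem:maximum} the same holds for $R_\alpha f_k$, and hence for the limit $R_\alpha f$. As $r$ was arbitrary, $R_\alpha f$ is $0$-monotone, and Lemma \ref{lem:monotone} gives $R_\alpha f\in PC_G$. The claim for $S_t$ follows because $PC_G$ is closed.
\end{proof}

\begin{lemma}\label{lem:monotone}
A function $u\in L^2$ belongs to $PC_G$ if and only if it is $0$-monotone.
\end{lemma}
\begin{proof}
Let $u\in PC_G$ and let $(b,d)$ be an exchange. Consider a segment with direction $d$ inside $\Omega_b^0$. Along it the coordinates $s_i$ with $i\notin L_b$ do not decrease, and those with $i\in L_b$ do not meet $G_i$. The segment therefore leaves no half-space of $G$, and $u$ does not decrease along it.

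Conversely, let $u$ be $0$-monotone. By \eqref{eq:sum}, applied at the root, $\partial_{d_{vw}}u\ge0$ in every cell for all $v,w\in V$. These directions span $\R^n$ and $d_{wv}=-d_{vw}$. So $u$ is constant on every cell.

Let $Q\preceq Q'$. Join $Q$ to $Q'$ by a segment that avoids all intersections of distinct bounding hyperplanes. The segment leaves no half-space of $G$. At a point $x$ where it crosses a hyperplane, it thus enters some $\{s_j>\gamma\}\in G$, and the opposite half-space is not in $G$. Since different indices belong to different normals, $s_i(x)\notin G_i$ for all $i\neq j$.

As $s_j$ is not constant, the leaf $j$ lies below some $\vee$-node. Let $b,b'$ be its children, with $j\in L_{b'}$. Choose $v\in V_b$, and $w\in V_{b'}$ with $w_j=1$. Then $x\in\Omega_b^0$, and $d_{vw}$ points into $\{s_j>\gamma\}$. Since $\partial_{d_{vw}}u\ge0$ near $x$, the value of $u$ does not drop at this crossing. Hence $u_Q\le u_{Q'}$.
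\end{proof}

\begin{lemma}\label{lem:maximum}
If $f\in C_c^\infty(\R^n)$ is $r$-monotone, then so is $R_\alpha f$.
\end{lemma}
\begin{proof}
\emph{Step 1: Regularization.} For $\eps>0$ let
$$\phi_\eps(p)=\max_{z\in W}\Big(z\cdot p-\frac\eps2|z|^2\Big).$$
This function is convex and $C^1$, and $0\le\phi_\eps\le\phi$. Its gradient $Z_\eps(p)$ is the Euclidean projection of $p/\eps$ onto $W$. So $Z_\eps$ is monotone and Lipschitz, $Z_\eps(0)=0$, and
\begin{equation}\label{eq:normal}
	p-\eps Z_\eps(p)\in N(Z_\eps(p)).
\end{equation}
Let $u_\eps\in H^1(\R^n)$ minimize
$$E_\eps(u)=\frac12\|u-f\|_{L^2}^2+\alpha\int\Big(\phi_\eps(-\nabla u)+\frac\eps2|\nabla u|^2\Big)dx.$$
With $p=-\nabla u_\eps$ and $z=Z_\eps(p)$ we have
\begin{equation}\label{eq:EL}
	\int(u_\eps-f)\zeta\,dx=\alpha\int(z+\eps p)\cdot\nabla\zeta\,dx\qquad\text{for all }\zeta\in H^1(\R^n).
\end{equation}
Write $\Delta_hg=g(\cdot+h)-g$ and subtract \eqref{eq:EL} from its translate. By monotonicity, $\Delta_hz\cdot\Delta_hp\ge0$. The test function $\Delta_hu_\eps$ gives $\alpha\eps\|\Delta_hp\|_{L^2}^2\le\|\Delta_hf\|_{L^2}^2$. The test function $(\Delta_hu_\eps-\|\Delta_hf\|_{L^\infty})_+$ gives $\Delta_hu_\eps\le\|\Delta_hf\|_{L^\infty}$. Consequently $p,z\in H^1$, and for every $d\in\R^n$ we have almost everywhere
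\begin{equation}\label{eq:apriori}
	|p|\le\|\nabla f\|_{L^\infty},\qquad \partial_dz\cdot\partial_dp\ge0.
\end{equation}

Next we check that $u_\eps\rightharpoonup R_\alpha f$ in $L^2$. The family is bounded, since $E_\eps(u_\eps)\le E_\eps(0)$. Let $\bar u$ be its weak limit along a sequence $\eps\to0$, and let $E$ denote the functional \eqref{eq:rof}. For every field $H$ in the definition of $J$ we have $\phi_\eps(p)\ge H\cdot p-\frac\eps2|H|^2$. Integrating by parts and taking the supremum over $H$, we obtain
$$E(\bar u)\le\liminf E_\eps(u_\eps)\le\limsup E_\eps(g)\le E(g)\qquad\text{for all }g\in C_c^\infty.$$
By Lemma \ref{lem:basic}(b) we may take mollifications of $R_\alpha f$ for $g$. Hence $\bar u=R_\alpha f$.

It is therefore enough to prove that, for every exchange $(b,d)$ and every $\rho>r$,
\begin{equation}\label{eq:claim}
	\limsup_{\eps\to0}\ \esssup_{\Omega_b^\rho}\ p\cdot d\le0.
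\end{equation}
We argue by induction from the leaves upwards, assuming \eqref{eq:claim} for all exchanges whose node lies strictly below $b$. Let $d=d_{vw}$ with $v\in V_b$ and $w\in V_{b'}$. Put $q=p\cdot d$, and fix $\delta>0$ and $\rho'\in(r,\rho)$.

\emph{Step 2: Where $q$ is large, $z$ lies in a fixed face.} We show that, for small $\eps$,
\begin{equation}\label{eq:face}
	s_i(z)=0\quad\text{for all }i\in L_b,\quad\text{almost everywhere in }\Omega_b^{\rho'}\cap\{q>2\delta\}.
\end{equation}
By \eqref{eq:sum} and the induction hypothesis, for small $\eps$ we have $p\cdot d_{vy}\le\delta$ almost everywhere in $\Omega_b^{\rho'}$ for all $y\in V_b$. If $b$ is a leaf, this is trivial. Where also $q>2\delta$, we get $p\cdot d_{yw}=q-p\cdot d_{vy}>\delta$. As $W$ is bounded, for small $\eps$ this implies
$$(p-\eps z)\cdot d_{yw}>0\qquad\text{for all }y\in V_b.$$
Suppose that a vertex $\xi$ of $W$ has $y=s(\xi)^b\neq0$. Then $y\in V_b$, and $\xi+d_{yw}$ is a vertex of $W$ by \eqref{eq:swap}, applied to the parent of $b$. So $\xi$ does not maximize the scalar product with $p-\eps z$ over $W$. By \eqref{eq:normal}, $z$ is a convex combination of maximizing vertices. This proves \eqref{eq:face}.

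\emph{Step 3: A barrier.} Choose $\chi_i\in C_c^\infty(\R,[0,1])$ which equals $1$ where $\dist(\cdot,G_i)\le\rho'$ and $0$ where $\dist(\cdot,G_i)>\rho$. Set
$$\psi(x)=2\delta+|d|\,\|\nabla f\|_{L^\infty}\sum_{i\in L_b}\chi_i(s_i(x)),\qquad\zeta=(q-\psi)_+.$$
The function $\psi$ does not depend on $\eps$ and has bounded derivatives. By \eqref{eq:apriori},
$$\{\zeta>0\}\subset\Omega_b^{\rho'}\cap\{q>2\delta\}.$$
This set has finite measure, so $\zeta\in H^1\cap W^{1,1}$. We differentiate \eqref{eq:EL} in the direction $d$ and test with $\zeta$. Since $\partial_du_\eps=-q$ and $\partial_dp=\nabla q$, we find
$$\int(q+\partial_df)\zeta\,dx+\alpha\int\partial_dz\cdot\nabla\zeta\,dx+\alpha\eps\int\nabla q\cdot\nabla\zeta\,dx=0.$$
The first integral is at least $2\delta\int\zeta$, because $f$ is $r$-monotone.

For the second integral, note that $\nabla\psi$ is a combination of the constant vectors $\nabla s_i$, $i\in L_b$, and that $\partial_dz\cdot\nabla s_i=\partial_d(s_i\circ z)$. The derivatives of a Sobolev function vanish almost everywhere on its zero set. So \eqref{eq:face} gives $\partial_dz\cdot\nabla\psi=0$ almost everywhere in $\{\zeta>0\}$. On that set the integrand equals $\partial_dz\cdot\partial_dp$, which is nonnegative by \eqref{eq:apriori}.

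The third integral equals $\int|\nabla\zeta|^2-\int\zeta\divergence\nabla\psi$. Altogether,
$$\big(2\delta-\alpha\eps\|\divergence\nabla\psi\|_{L^\infty}\big)\int\zeta\,dx\le0.$$
For small $\eps$ it follows that $\zeta=0$, and hence $q\le\psi=2\delta$ in $\Omega_b^\rho$. As $\delta$ was arbitrary, \eqref{eq:claim} holds.
\end{proof}

\begin{remark}
For a treeplex $W$ and $f\in PC_G$, Theorem \ref{thm:invariance} turns \eqref{eq:rof} into the minimization of
$$\frac12\sum_Q|Q|\,(u_Q-f_Q)^2+\alpha\sum_{Q,Q'}\phi(\nu_{QQ'})\,\mathcal H^{n-1}(\partial Q\cap\partial Q')\,(u_Q-u_{Q'})_+ .$$
The first sum runs over the bounded cells, and $u_Q=0$ on the others. The second runs over ordered pairs of adjacent cells, at least one of them bounded, and $\nu_{QQ'}$ is the unit normal pointing from $Q$ to $Q'$. This is TV denoising on a finite directed graph, which can be solved by graph cuts \cite{CD}. If $W$ has no parallel facets, then adjacent cells are always comparable. In that case $J$ is linear on $PC_G$, and the problem is a weighted isotonic regression for the order $\preceq$.
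\end{remark}

\section{The hemisphere property}\label{sec:hemi}

From now on $W$ is again an arbitrary Wulff shape. We say that $W$ has the \emph{hemisphere property} if every finite set $\Sigma\subset\mathcal N$ with $0\notin\conv\Sigma$ is contained in a single normal cone of $W$. For a polytope this means that facets have a common point whenever their normals lie in an open hemisphere.

For $u\in L^2_c$ with $J(u)<\infty$ and $x_0\in\R^n$ define
$$I_{x_0}(u)=\int\big((x_0-x)\cdot\nu_u(x)\big)_+\,d|Du|(x).$$
This is the mass of the positive part of the measure $(x-x_0)\cdot Du$. It measures how much $u$ increases along the rays from $x_0$. Below, all polytopes $K$ are convex and have nonempty interior.

\begin{theorem}\label{thm:bending}
Suppose that $W$ does not have the hemisphere property. Then there are a polytope $K$ and $\alpha,t>0$ with the following property. Whenever $f_k\to\one_K$ in $L^2_c$, there are $\beta_k>0$ such that, for all large $k$, neither $R_\alpha R_{\beta_k}f_k$ nor $S_tf_k$ is a step function.
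\end{theorem}
\begin{proof}
The proof rests on Lemmas \ref{lem:corner}, \ref{lem:strict} and \ref{lem:rigid} below. Let $\Sigma$ violate the hemisphere property, and let $\mathcal N_0\subset\mathcal N$ be finite and positively spanning. Put
$$K=\{x:\nu\cdot x\le0\text{ for }\nu\in\Sigma,\ \nu\cdot x\le1\text{ for }\nu\in\mathcal N_0\}.$$
This set is bounded, and it has interior points because $0\notin\conv\Sigma$. Its face $K\cap\Sigma^\perp$ contains $0$, and therefore contains a vertex. The normal cone of $K$ at this vertex contains $\Sigma$, so it lies in no normal cone of $W$. By Lemma \ref{lem:corner} there are $\alpha,t>0$ such that neither $R_\alpha\one_K$ nor $S_t\one_K$ is a multiple of $\one_K$.

Let $f_k\to\one_K$ in $L^2_c$ and take $\beta_k$ from Lemma \ref{lem:strict}. Suppose that $R_\alpha R_{\beta_k}f_k$ is a step function along a subsequence. Then Lemma \ref{lem:rigid}, with $g_k=R_{\beta_k}f_k$ and $\tau_k=\alpha$, contradicts the choice of $\alpha$. For $S_tf_k$ use $g_k=S_{\beta_k}f_k$ and $\tau_k=t-\beta_k$ instead.
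\end{proof}

The first lemma is an elementary instance of the curvature conditions for calibrable sets in \cite{BNP2,CCMN}.

\begin{lemma}\label{lem:corner}
Let $K$ be a polytope such that $T_\beta\one_K$ is a multiple of $\one_K$ for every $\beta>0$. Then the normal cone of $K$ at each vertex is contained in a normal cone of $W$.
\end{lemma}
\begin{proof}
For small $\beta$ the multiple is positive, and $\partial J(c\one_K)=\partial J(\one_K)$ for $c>0$. The optimality condition, or the equation of the flow, thus shows that $\kappa\one_K\in\partial J(\one_K)$ for some $\kappa\in\R$.

Cut off from $K$ a small pyramid $C_r$ with apex at the given vertex, obtained from a fixed pyramid by scaling with $r$. Its lateral facets have the normals $\nu_j$ of the facets of $K$ at the vertex, and areas $a_jr^{n-1}$ with $a_j>0$. By the divergence theorem, the outer normal of the new facet of $K\setminus C_r$, multiplied by its area, is $r^{n-1}\sum_ja_j\nu_j$. Hence
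$$r^{n-1}\Big(\phi\Big(\sum_ja_j\nu_j\Big)-\sum_ja_j\phi(\nu_j)\Big)=J(\one_{K\setminus C_r})-J(\one_K)\ge-\kappa|C_r|=O(r^n).$$
Letting $r\to0$ we get $\phi(\sum_ja_j\nu_j)\ge\sum_ja_j\phi(\nu_j)$. So a normal cone of $W$ that contains $\sum_ja_j\nu_j$ contains every $\nu_j$.
\end{proof}

The next lemma shows that a little denoising removes the oscillations of an arbitrary approximating sequence. Its proof follows that of Reshetnyak's continuity theorem \cite[Thm.~2.39]{AFP}.

\begin{lemma}\label{lem:strict}
Let $K$ be a polytope whose facet normals belong to $\mathcal N$, and let $f_k\to\one_K$ in $L^2_c$. Put $\beta_k=\|f_k-\one_K\|_{L^2}+1/k$ and $g_k=T_{\beta_k}f_k$. Then $g_k\to\one_K$ in $L^2_c$, $J(g_k)<\infty$, and $I_{x_0}(g_k)\to0$ for every $x_0\in K$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:basic}(a) gives
$$\tfrac12\|g_k-\one_K\|_{L^2}^2+\beta_kJ(g_k)\le\tfrac12\beta_k^2+\beta_kJ(\one_K).$$
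Together with Lemma \ref{lem:basic}(b) this shows that $g_k\to\one_K$ in $L^2_c$ and $\limsup J(g_k)\le J(\one_K)$.

Let $\mu_k$ be the image of $|Dg_k|$ under $x\mapsto(x,\nu_{g_k}(x))$. These measures have bounded mass and are supported in a common compact set. Let $\mu$ be the weak-$*$ limit of a subsequence. Disintegrate it into its first marginal $\sigma$ and probability measures $\mu_x$ on the sphere, and put $\bar\omega(x)=\int\omega\,d\mu_x$. Then $-D\one_K=\bar\omega\sigma$, and Jensen's inequality gives
$$J(\one_K)=\int\phi(\bar\omega)\,d\sigma\le\iint\phi\,d\mu_x\,d\sigma=\lim J(g_k)\le J(\one_K).$$
So $\phi(\bar\omega(x))=\int\phi\,d\mu_x>0$ for $\sigma$-almost every $x$. It follows that $\sigma$-almost every $x$ lies in a facet of $K$, with $\bar\omega(x)$ a positive multiple of the outer normal $\nu_K(x)$. By Lemma \ref{lem:regular}, $\mu_x$ is concentrated at $\nu_K(x)$. Along the subsequence we thus have
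$$I_{x_0}(g_k)\to\int\big((x_0-x)\cdot\nu_K(x)\big)_+\,d\sigma=0$$
for $x_0\in K$, by convexity of $K$. The subsequence was arbitrary.
\end{proof}

The key estimate is the following. It has the same form as the bound on the singular part of $Du$ in \cite[Thm.~2]{LR}, but it carries a weight that comes from dilations.

\begin{lemma}\label{lem:dilation}
Let $f\in L^2_c$ with $J(f)<\infty$. If $u=T_\beta f$ is a step function, then $I_{x_0}(u)\le I_{x_0}(f)$ for every $x_0\in\R^n$.
\end{lemma}
\begin{proof}
We may assume $x_0=0$. Let $\eta\in C_c^\infty(\R^n,[0,1])$. For $g=f$ and for $g=u$ we have
\begin{equation}\label{eq:derivative}
	\frac{d}{d\lambda}\int g(\lambda x)\eta(x)\,dx=\lambda^{-n-1}\int\eta(x/\lambda)\,x\cdot dDg(x).
\end{equation}
For $\lambda\ge1$ the right-hand side is at most $I_0(g)$. Let $\lambda=1+h$ with $h>0$. Integrating and taking the supremum over $\eta$, we obtain $\int(f(\lambda\,\cdot)-f)_+\le hI_0(f)$.

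Let $c>0$. By Lemma \ref{lem:basic}(c) and (d),
\begin{align*}
	\int\eta\,\big(\lambda u(\lambda\,\cdot)-u-ch\big)\,dx
	&\le\int\big(\lambda f(\lambda\,\cdot)-f-ch\big)_+\,dx\\
	&\le\lambda hI_0(f)+h\int(f-c)_+\,dx.
\end{align*}
Divide by $h$ and let $h\to0$. In view of \eqref{eq:derivative},
$$\int\eta\,x\cdot dDu+\int\eta\,(u-c)\,dx\le I_0(f)+\int(f-c)_+\,dx.$$
Let $\eta$ decrease to the indicator of a compact Lebesgue null set $A$, and then let $c\to\infty$. This gives $\int_Ax\cdot dDu\le I_0(f)$. Since $Du$ is singular, the supremum of the left-hand side over all such $A$ is $I_0(u)$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $K$ be a polytope. Suppose that $g_k\to\one_K$ in $L^2_c$, $J(g_k)<\infty$, and $I_{x_0}(g_k)\to0$ for every $x_0\in K$. If $\tau_k\to\tau>0$ and all $T_{\tau_k}g_k$ are step functions, then $T_\tau\one_K$ is a multiple of $\one_K$.
\end{lemma}
\begin{proof}
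The functions $u_k=T_{\tau_k}g_k$ converge in $L^2$ to $u=T_\tau\one_K$. By Lemma \ref{lem:dilation}, $I_{x_0}(u_k)\to0$, so the measure $(x-x_0)\cdot Du$ is nonpositive for every $x_0\in K$. Using a countable dense set of points $x_0$, we see that $|Du|$-almost every $x$ satisfies
$$(x_0-x)\cdot\nu_u(x)\le0\qquad\text{for all }x_0\in K.$$
This is impossible if $x$ is an interior point of $K$. Hence $u$ is constant in $K$, and it vanishes outside $K$ by Lemma \ref{lem:basic}(b).
\end{proof}

\subsection{Convex bodies with the hemisphere property}

A \emph{transversal} of a family of sets is a set that meets each of its members. We need the following theorem of Gurvich \cite{Gur}; another proof is given in \cite{KLNSW}. In the language of those papers, a monotone Boolean function is read-once if each minterm shares exactly one variable with each maxterm.

\begin{theorem}[Gurvich]\label{thm:gurvich}
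Let $\mathcal A$ be a family of nonempty sets with union $\{1,\dots,m\}$, none of which contains another. Suppose that $|A\cap B|=1$ for every $A\in\mathcal A$ and every inclusion-minimal transversal $B$ of $\mathcal A$. Then the indicator vectors of the members of $\mathcal A$ form the set $V$ of a read-once formula.
\end{theorem}

\begin{theorem}\label{thm:geometry}
If $W$ has the hemisphere property, then no proper subset of $\mathcal N$ positively spans $\R^n$, and $W$ is a treeplex.
\end{theorem}
\begin{proof}
Let $\mathcal N_0\subset\mathcal N$ be positively spanning and let $\nu\in\mathcal N$. By Carath\'eodory's theorem, $\nu$ is a positive combination of linearly independent elements of $\mathcal N_0$. By the hemisphere property these lie in one normal cone, so Lemma \ref{lem:regular} gives $\nu\in\mathcal N_0$. This proves the first claim. Since $\mathcal N_0$ can be chosen finite, $W$ is a polytope.

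Let $\nu_1,\dots,\nu_m$ be its facet normals. Let $s_i(x)$ be the positive multiple of $\phi(\nu_i)-\nu_i\cdot x$ with $\max_Ws_i=1$. The affine map $s=(s_1,\dots,s_m)$ is injective. For each vertex $\xi$ put
$$A_\xi=\{i:s_i(\xi)>0\}.$$
These sets are nonempty and cover $\{1,\dots,m\}$. None contains another, because a vertex is the intersection of the facets through it.

Let $B$ be a minimal transversal of the sets $A_\xi$. The facets with indices in $B$ have no common vertex, and hence no common point. The hemisphere property gives $0\in\conv\{\nu_i:i\in B\}$. So a nontrivial nonnegative combination of the $s_i$, $i\in B$, is constant. The constant is positive, as one sees at an interior point of $W$, and we normalize it:
\begin{equation}\label{eq:partition}
	\sum_{i\in B}c_is_i\equiv1,\qquad c_i\ge0.
\end{equation}
Evaluating at a point of $W$ where $s_i=1$ shows that $c_i\le1$. Evaluating at a vertex then gives
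\begin{equation}\label{eq:single}
	A_\xi\cap B=\{i\}\quad\Longrightarrow\quad c_is_i(\xi)=1\quad\Longrightarrow\quad c_i=s_i(\xi)=1.
\end{equation}

We use \eqref{eq:single} twice. First, by minimality of $B$, for every $i\in B$ there is a vertex $\xi$ with $A_\xi\cap B=\{i\}$. So all coefficients in \eqref{eq:partition} equal $1$. Second, let $\xi$ be any vertex and $i\in A_\xi$. The complement of $A_\xi$ together with $i$ is a transversal, since $A_\xi$ contains no other member of the family. Any minimal transversal inside it meets $A_\xi$ exactly in $i$. So $s_i(\xi)=1$, and $s(\xi)$ is the indicator vector of $A_\xi$.

Now \eqref{eq:partition} says that $|A_\xi\cap B|=1$ for all vertices $\xi$ and all minimal transversals $B$. By Theorem \ref{thm:gurvich}, $s(W)=\conv V$ for a read-once formula, and $W$ is a treeplex by Lemma \ref{lem:coordinates}.
\end{proof}

\subsection{Classification of the anisotropies}

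We call a set $\mathcal C\subset L^2_c$ \emph{invariant} if $R_\alpha(\mathcal C)\subset\mathcal C$ for all $\alpha>0$. Density and step functions are understood as in Section \ref{sec:pc}.

\begin{theorem}\label{thm:main}
For a convex body $W\subset\R^n$, $n\geq2$, with $0\in\operatorname{int}W$ the following are equivalent.
\begin{enumerate}
\item[(i)] $W$ is a treeplex.
\item[(ii)] $W$ is a polytope, and $R_\alpha$ and $S_t$ map $PC_G$ into itself for every grid $G$ and all $\alpha,t>0$.
\item[(iii)] There is a dense invariant set of step functions in $L^2_c$.
\item[(iv)] For every $t>0$, the set of all $f\in L^2_c$ for which $S_tf$ is a step function is dense.
\item[(v)] $W$ has the hemisphere property.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:invariance} shows that (i) implies (ii). Since $PC$ is dense by Remark \ref{rem:dense}, (ii) implies both (iii) and (iv). If (v) fails, take $K$ and $t$ from Theorem \ref{thm:bending}. Then $\one_K$ is not the limit in $L^2_c$ of a sequence from an invariant set of step functions, nor of a sequence for which all $S_tf_k$ are step functions. So each of (iii) and (iv) implies (v). Finally, (v) implies (i) by Theorem \ref{thm:geometry}.
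\end{proof}

The rectilinear model is singled out by either of two symmetry requirements.

\begin{theorem}\label{thm:linear}
Let $\mathcal C\subset L^2_c$ be a dense invariant set of step functions. If $W=-W$, or if $\mathcal C=-\mathcal C$, then $W$ is a parallelotope. In particular, a norm $\phi$ admits such a set if and only if $\phi(p)=\|Mp\|_{\ell^1}$ for an invertible matrix $M$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, $W$ is a polytope with the hemisphere property. It suffices to show that $\mathcal N=-\mathcal N$. Indeed, a basis chosen from $\mathcal N$ and its negatives then form a positively spanning subset of $\mathcal N$. By Theorem \ref{thm:geometry} this subset is all of $\mathcal N$, so $W$ is a parallelotope.

If $W=-W$, there is nothing more to prove. Let $\mathcal C=-\mathcal C$, and choose $f_k\in\mathcal C$ with $f_k\to\one_W$ in $L^2_c$. Lemma \ref{lem:strict} with $K=W$ provides $g_k=R_{\beta_k}f_k\in\mathcal C$ with $g_k\to\one_W$ and $I_{x_0}(g_k)\to0$ for all $x_0\in W$. The solution map for the Wulff shape $-W$ is $g\mapsto-R_\alpha(-g)$, and it also maps $\mathcal C$ into itself. We may therefore apply Lemmas \ref{lem:rigid} and \ref{lem:corner} with Wulff shape $-W$ and $K=W$. They show that the normal cone of $W$ at each vertex lies in a normal cone of $-W$.

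Let $\nu\in\mathcal N$. The vector $-\nu$ is a positive combination of normals of facets through one vertex of $W$, and these lie in one normal cone of $-W$. As $-\nu$ is a regular normal of $-W$, Lemma \ref{lem:regular} shows that they equal $-\nu$. Hence $-\nu\in\mathcal N$.

The last statement follows because the norms $\|Mp\|_{\ell^1}$ are the support functions of the centred parallelotopes, which are treeplexes.
\end{proof}

This gives a converse, on the whole space, of the averaging theorem in \cite{KSS}.

\begin{corollary}
For $k\in\mathbb N$ let $A_k$ be the operator of averaging over the members of a countable partition of $\R^n$ into measurable sets of positive measure and diameter at most $1/k$. If $A_k(\partial J(0))\subset\partial J(0)$ for all $k$, then $W$ is a parallelotope.
\end{corollary}
\begin{proof}
We use the argument of \cite{KSS}. The function $R_\alpha f$ is the unique element of least $L^2$-norm in $f-\alpha\,\partial J(0)$. If $A_kf=f$, then $A_kR_\alpha f$ lies in the same set and its norm is not larger. So $A_kR_\alpha f=R_\alpha f$.

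Let $\mathcal C$ be the set of all $f\in L^2_c\cap BV$ that are fixed by some $A_k$. It consists of step functions and satisfies $\mathcal C=-\mathcal C$. By the above and Lemma \ref{lem:basic}(b) it is invariant. It is dense, since $R_{1/k}A_kf\to f$ in $L^2_c$ for every $f\in L^2_c$. Theorem \ref{thm:linear} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The results of \cite{LMM,KSS} provide an exact piecewise constant model for TV regularization when the Wulff shape is a cube. We have shown that on $\R^n$ such a model, in the sense of a dense invariant set of step functions, exists precisely for the treeplexes. The argument is the cycle
\begin{align*}
	W\text{ is a treeplex}
	&\ \stackrel{\text{Thm.~\ref{thm:invariance}}}{\Longrightarrow}\ \text{there is a dense invariant set of step functions}\\
	&\ \stackrel{\text{Thm.~\ref{thm:bending}}}{\Longrightarrow}\ W\text{ has the hemisphere property}\\
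	&\ \stackrel{\text{Thm.~\ref{thm:geometry}}}{\Longrightarrow}\ W\text{ is a treeplex}.
\end{align*}
In each dimension this leaves finitely many Wulff shapes up to affine isomorphism. Only the parallelotopes among them can be treated by averaging operators. For the others, the invariant sets are cones of functions that are monotone with respect to a partial order of the cells.

\end{document}
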